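# When is Every Convex Cone the Infinity Cone to a Borel Convex Set?

Claude

*Autonomous unpublished manuscript*

The infinity cone to a convex set collects the directions of the half-lines which the set contains. By a theorem of Ernst and Volle, each convex cone of an infinite-dimensional real Banach space $X$ is the infinity cone to some convex set. We study how regular this set can be. We prove that all the convex cones of $X$ are infinity cones to Borel convex sets if and only if the density character $\tau$ of $X$ equals its Hamel dimension, as in $\ell_\infty$, and that $F_\sigma$ sets then suffice. If $\tau$ is at least the continuum or has uncountable cofinality, the infinity cones to Borel convex sets are exactly the convex cones which are continuous images of complete metric spaces of density at most $\tau$, and $F_\sigma$ sets suffice again. In no space $X$ do $G_\delta$ convex sets, or convexly generated Borel sets, yield all the cones: the finite-dimensional cones they yield are exactly the closed ones and the analytic ones, respectively.

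*Keywords:* Infinity cone, Borel convex set, non-separable Banach space, family of finite type

*2020 Mathematics Subject Classification:* 52A07, 46B26, 54H05

## 1. Statement of the problem

Let $C$ be a non-empty convex subset of a real vector space $X$. The *inscribed cone* to $C$ at $x\in C$ and the *infinity cone* to $C$ are
$$\mathcal I_0(x,C)=\{v\in X: x+\mathbb R_+v\subset C\},\qquad \mathcal I(C)=\bigcup_{x\in C}\mathcal I_0(x,C).$$
Both are convex cones. If $C$ is closed in a Banach space, they reduce to the recession cone of $C$, which is closed.

Ernst and Volle [4, Theorem 4.1] proved that arbitrary convex sets behave quite differently: in uncountable dimension, *every* convex cone is an infinity cone. They use the Continuum Hypothesis only to obtain $|X|=\dim X$, an equality which holds in all infinite-dimensional Banach spaces. Their method is to translate the rays of the cone so that their convex hull acquires no half-line with a new direction. The translations come from a well-ordered Hamel basis, and the proof gives no topological information on the resulting set.

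This leads to the following problem.

**(Q)** *Given an infinite-dimensional Banach space $X$, how regular can a convex set with a prescribed infinity cone be?*

Since a convex cone need not be Borel, one might expect no regularity at all. Our main result (Theorem 5.1) shows that the answer depends on the density character $\tau$ of $X$. If $\tau=\dim X$, every convex cone is the infinity cone to an $F_\sigma$ convex set. This applies to $\ell_\infty$, to $L_\infty[0,1]$ and to the space of measures on $[0,1]$. In these spaces, even the kernel of a discontinuous linear form is the infinity cone to an $F_\sigma$ convex set. If $\tau<\dim X$, some linear subspace of $X$ is the infinity cone to no Borel convex set.

In the second case, it remains to identify the cones which do occur. Theorem 5.2 does this when $\tau$ has uncountable cofinality or $\tau\geq\mathfrak d$, where $\mathfrak d\le 2^{\aleph_0}$ is the dominating number. They are the $\tau$-analytic convex cones, a class which includes all Borel convex cones, and $F_\sigma$ sets already produce all of them. This classification does not cover separable spaces, nor uncountable densities of countable cofinality below $\mathfrak d$. There are no densities of the latter kind unless $2^{\aleph_0}>\aleph_\omega$.

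Theorem 5.3 shows that the class $F_\sigma$ cannot be lowered. The $G_\delta$ convex sets already miss some finite-dimensional cones. So do the *convexly generated* sets of Klee (see [11]), which form the smallest class containing the closed convex sets and stable under unions of ascending sequences and intersections of descending sequences.

Several earlier works are close to our methods. Transfinite constructions in spaces whose density equals their cardinality produce Klee's discrete Chebyshev sets [7], the closed discrete Hamel bases of Bartoszyński, Džamonja, Halbeisen, Murtinová and Plichko [1], and the lattice tilings of De Bernardi, Russo and Somaglia [3]. Theorem 3.4 belongs to this tradition, while Theorem 3.5 has to place more than $\tau$ rays. The $\tau$-analytic sets go back to Stone [12]. Preiss [9] proved that finite-dimensional Borel convex sets are convexly generated. Holický [5] showed that this fails in infinite dimension and introduced the convexly analytic sets, which are the model for Proposition 2.5 *iii)*.

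Section 2 gives necessary conditions, Sections 3 and 4 contain the constructions, and Section 5 combines them.

Throughout, $X$ is an infinite-dimensional real Banach space, $B$ is its closed unit ball, and $\tau$ is its density character. We work in ZFC and identify cardinals with initial ordinals. Cones contain $0$, and $\mathbb N=\{1,2,\dots\}$. Sequences are ordered coordinatewise, and $a|k=(a(1),\dots,a(k))$.

## 2. Necessary conditions

We start with two elementary facts, which are versions of [4, Lemmas 2.3 and 2.4].

**Lemma 2.1.** *Let $C$ be a convex set and $x\in C$.*

*i) If $x=\lambda x'+(1-\lambda)x''$ with $x',x''\in C$ and $0<\lambda\le1$, then $\mathcal I_0(x',C)\subset\mathcal I_0(x,C)$.*

*ii) The closure of any finite-dimensional subset of $\mathcal I_0(x,C)$ lies in $\mathcal I(C)$.*

**Proof of Lemma 2.1.** For *i)*, write $x+tv=\lambda(x'+\frac t\lambda v)+(1-\lambda)x''$. For *ii)*, let $K$ be the convex cone generated by the subset, and let $w$ be a relative interior point of $K$. Then $w+\overline K\subset K$ by [10, Theorem 6.1], so $\overline K\subset\mathcal I_0(x+w,C)$. □

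**Definition 2.2.** A subset of a metric space is *$\tau$-analytic* if it is empty or is a continuous image of a complete metric space of density at most $\tau$.

For $\tau=\aleph_0$, these are the usual analytic sets.

**Proposition 2.3.** *Among complete metric spaces of density at most $\tau$, Borel sets are $\tau$-analytic, and continuous images and preimages of $\tau$-analytic sets are $\tau$-analytic. Consequently, the infinity cone to a Borel convex subset of $X$ is $\tau$-analytic.*

**Proof of Proposition 2.3.** Closed sets are $\tau$-analytic, and the claim on images is clear. Let $f_n(M_n)$, $n\in\mathbb N$, be $\tau$-analytic sets. Their union is an image of the topological sum of the $M_n$. Their intersection is an image of the closed subset of $\prod_nM_n$ on which all the values $f_n(m_n)$ agree. Hence the sets which are $\tau$-analytic together with their complements form a $\sigma$-algebra containing the closed sets. A preimage $e^{-1}(f(M))$ is a projection of the closed set $\{(y,m):e(y)=f(m)\}$.

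Finally, if $C$ is Borel and convex, then $\mathcal I(C)$ is a projection of the Borel set
$$\{(x,v)\in C\times X: x+nv\in C\ \ \forall n\in\mathbb N\}.\qquad\square$$

To exploit this condition we need a set which is not $\tau$-analytic. Counting does not suffice, since $2^\tau$ may equal $2^{|X|}$ even when $\tau<|X|$. We use instead a special case of the Kunen–Martin theorem (see [8, Section 2G]), and include a proof.

**Lemma 2.4.** *Let $(p_\xi)_{\xi<\tau^+}$ be distinct points of a metric space $Y$. Then*
$$R=\{(p_\xi,p_\eta):\eta<\xi<\tau^+\}$$
*is not $\tau$-analytic in $Y\times Y$.*

**Proof of Lemma 2.4.** Suppose that $R=g(M)$, where $g=(g',g'')$ is continuous and $(M,\rho)$ is complete, with a dense subset $Q$ of cardinality at most $\tau$. For $\eta<\xi$, choose $m(\xi,\eta)\in M$ with image $(p_\xi,p_\eta)$.

Call $(q_1,\dots,q_n)\in Q^n$ *large* if for every $\beta<\tau^+$ there is a chain $\tau^+>\xi_0>\dots>\xi_n\ge\beta$ such that
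$$\rho\big(m(\xi_{i-1},\xi_i),q_i\big)<2^{-n}\qquad(1\le i\le n).\tag{1}$$
The empty tuple is large.

Consider a large $n$-tuple. For each $\beta$, take a chain satisfying (1) with $\xi_n>\beta$, append $\xi_{n+1}=\beta$, and approximate the $n+1$ points $m(\xi_{i-1},\xi_i)$ within $2^{-n-1}$ by a member of $Q^{n+1}$. As $\tau^+$ is regular, one member is used for unboundedly many $\beta$. It is large, and its first $n$ entries are within $2^{1-n}$ of those of the given tuple.

We thus obtain large tuples $(q^n_1,\dots,q^n_n)$ such that, for each $i$, the sequence $(q^n_i)_n$ converges to some $m_i\in M$. For each $n$, choose one chain satisfying (1), and denote its points $m(\xi_{i-1},\xi_i)$ by $m_i^n$. Then $m_i^n\to m_i$, and $g''(m^n_i)=g'(m^n_{i+1})$ for $i<n$. Hence $g''(m_i)=g'(m_{i+1})$ for all $i$. Since every $g(m_i)$ belongs to $R$, this yields an infinite decreasing sequence of ordinals, which is impossible. □

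For smaller classes of convex sets, the obstructions are visible in finite dimension, whatever the value of $\tau$.

**Proposition 2.5.** *Let $C\subset X$ be non-empty and convex, and let $E$ be a finite-dimensional subspace of $X$. Then $\mathcal I(C)\cap E$ is*

*i) closed, if $C$ is a $G_\delta$ set;*

*ii) an $F_\sigma$ set, if $C$ is the union of an ascending sequence of closed convex sets;*

*iii) analytic, if $C$ is convexly generated.*

**Proof of Proposition 2.5.** *i)* The space $C$ is completely metrizable. For $v\in\mathcal I(C)$, the set
$$\{x\in C:v\in\mathcal I_0(x,C)\}=C\cap\bigcap_{n\in\mathbb N}(C-nv)$$
is $G_\delta$, and it is dense in $C$ by Lemma 2.1 *i)*. By Baire's theorem, a single inscribed cone contains a countable dense subset of $\mathcal I(C)\cap E$. Lemma 2.1 *ii)* gives the conclusion.

For the other two statements, call a set $D$ *$\sigma$-convex* if it is bounded and contains $\sum_k\lambda_kx_k$ whenever $x_k\in D$, $\lambda_k\geq0$ and $\sum_k\lambda_k=1$. Bounded closed convex sets are $\sigma$-convex, and so are intersections of $\sigma$-convex sets. Regrouping the terms of a series shows that the convex hull of finitely many $\sigma$-convex sets is $\sigma$-convex too.

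For $D\subset C$, let $\Gamma(D)$ be the closure of $E\cap\bigcup_{x\in D}\mathcal I_0(x,C)$. We claim that
$$\Gamma(D)\subset\mathcal I(C)\quad\text{whenever }D\subset C\text{ is }\sigma\text{-convex}.\tag{2}$$
Indeed, if $D\ne\emptyset$, take a dense sequence $(v_k)$ in $\Gamma(D)$ with $v_k\in\mathcal I_0(x_k,C)$ and $x_k\in D$. For each $k$, the point $x=\sum_i2^{-i}x_i$ has the form $2^{-k}x_k+(1-2^{-k})x_k'$ with $x'_k\in D$. Thus all the $v_k$ lie in $\mathcal I_0(x,C)$, and Lemma 2.1 *ii)* proves (2).

*ii)* If $C=\bigcup_nC_n$ with $C_n$ closed and convex, then (2) gives $\mathcal I(C)\cap E=\bigcup_n\Gamma(C_n\cap nB)$.

*iii)* Every convexly generated set has a representation
$$C=\bigcup_{b\in\mathbb N^{\mathbb N}}D_b,\qquad D_b\ \sigma\text{-convex},\qquad D_b\subset D_{b'}\ \text{ if } b\le b'.\tag{3}$$
For closed $C$, take $D_b=C\cap b(1)B$. Suppose that the sets $C^n$ have representations $(D^n_b)$. Their intersection is represented by the sets $\bigcap_nD^n_{b_n}$. If they ascend, their union is represented by the sets $\operatorname{co}\big(\bigcup_{n\le p}D^n_{b_n}\big)$. The index sets $(\mathbb N^{\mathbb N})^{\mathbb N}$ and $\mathbb N\times(\mathbb N^{\mathbb N})^{\mathbb N}$ are order-isomorphic to $\mathbb N^{\mathbb N}$, so (3) follows.

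By (2) and (3), $\mathcal I(C)\cap E$ is the union of the monotone family of closed sets $\Gamma(D_b)$. We conclude by a standard argument (cf. [13]). For $s\in\mathbb N^n$, let $F_s$ be the closure of $\bigcup\{\Gamma(D_b):b|n=s\}$. If $v\in\bigcap_nF_{b|n}$, choose $b^n$ with $b^n|n=b|n$ and $\operatorname{dist}(v,\Gamma(D_{b^n}))<1/n$. The sequence $b^*=\sup_nb^n$ is finite-valued, and $v\in\Gamma(D_{b^*})$. Hence $\mathcal I(C)\cap E$ is the projection of the closed set
$$\{(b,v)\in\mathbb N^{\mathbb N}\times E: v\in F_{b|n}\ \ \forall n\}.\qquad\square$$

## 3. Two theorems on finite type families with $F_\sigma$ convex hull

The following notion is taken from [4].

**Definition 3.1.** A family of convex sets is *of finite type* if each finite-dimensional subset of its convex hull lies in the convex hull of finitely many of its members.

Here the convex hull of a family means the convex hull of its union. We use the following simple form of [4, Proposition 3.3].

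**Lemma 3.2.** *Let $V$ be the convex hull of a family $(V_j)_{j\in J}$ of convex cones. Suppose that any finitely many $V_j$ lie in a closed convex cone contained in $V$. If $(e_j+V_j)_{j\in J}$ is of finite type, then its convex hull $C$ satisfies $\mathcal I(C)=V$.*

**Proof of Lemma 3.2.** The convex cone $\mathcal I(C)$ contains every $V_j$, hence $V$. Conversely, a half-line $x+\mathbb R_+v\subset C$ lies in $P+K$ for some polytope $P$ and some closed convex cone $K\subset V$. Dividing $x+tv$ by $t$ and letting $t\to\infty$, we get $v\in K$. □

The hypothesis on $(V_j)$ holds for every family of rays, since finitely generated cones are closed.

We next give a criterion for finite type which does not involve a Hamel basis.

**Proposition 3.3.** *For each $j\in J$, let $A_j$ be a non-empty finite-dimensional convex set, $e_j$ a vector, and $\operatorname{lev}(j)$ an ordinal, called the level of $j$. Let $W_\alpha$ be the linear span of the sets $A_j$ with $\operatorname{lev}(j)\le\alpha$ and of the vectors $e_j$ with $\operatorname{lev}(j)<\alpha$. Suppose that, for every $\alpha$, the family $(e_j)_{\operatorname{lev}(j)=\alpha}$ is linearly independent modulo $W_\alpha$. Then $(e_j+A_j)_{j\in J}$ is of finite type.*

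**Proof of Proposition 3.3.** Let $E$ be a finite-dimensional subspace. Call a finite set $F\subset J$ *$E$-active* if $E$ contains a vector
$$z=\sum_{j\in F}(\lambda_je_j+y_j),\qquad\lambda_j\ne0,\quad y_j\in\operatorname{span}A_j.\tag{4}$$
Each point of $E\cap\operatorname{co}\big(\bigcup_j(e_j+A_j)\big)$ is a convex combination indexed by an $E$-active set. It is therefore enough to show that the union of the $E$-active sets is finite.

For $F\ne\emptyset$, let $\operatorname{top}(F)$ be the set of its members of highest level. We first show that the union of the sets $\operatorname{top}(F)$, with $F$ non-empty and $E$-active, is finite. Put
$$W_\alpha^+=W_\alpha+\operatorname{span}\{e_j:\operatorname{lev}(j)=\alpha\}.$$
If the highest level in $F$ is $\alpha$, then the vector (4) lies in $W^+_\alpha\setminus W_\alpha$. As $W_\alpha^+\subset W_{\alpha'}$ for $\alpha<\alpha'$, vectors with different highest levels are linearly independent. So at most $\dim E$ highest levels occur. For each of them, there is a finite set $H$ of indices of level $\alpha$ such that
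$$E\cap W^+_\alpha\subset W_\alpha+\operatorname{span}\{e_j:j\in H\}.$$
Independence modulo $W_\alpha$ forces $\operatorname{top}(F)\subset H$, which proves our first claim.

We now prove, by induction on $\beta$ and for all $E$ at once, that the $E$-active sets whose members have level less than $\beta$ have a finite union. Let $G$ be the finite union of their tops. We may assume that $G\ne\emptyset$. Let $\gamma<\beta$ be the highest level in $G$, and put
$$E'=E+\sum_{j\in G}(\mathbb Re_j+\operatorname{span}A_j).$$
For each non-empty set $F$ under consideration, $F\setminus\operatorname{top}(F)$ is $E'$-active and its members have level less than $\gamma$. The induction hypothesis for $\gamma$ and $E'$ completes the step. Taking $\beta$ above all the levels ends the proof. □

We can now state the two theorems of this section. The first is a topological counterpart of [4, Theorem 3.5], with the density in place of the dimension.

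**Theorem 3.4.** *Let $(A_j)_{j\in J}$ be non-empty closed finite-dimensional convex subsets of $X$, with $|J|\le\tau$. There are vectors $e_j$ such that $(e_j+A_j)_{j\in J}$ is of finite type and has an $F_\sigma$ convex hull.*

For the second, recall that $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every sequence is eventually dominated by a member of the family. One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ (see [2]).

**Theorem 3.5.** *Suppose that $\tau$ has uncountable cofinality or that $\tau\ge\mathfrak d$. Then every $\tau$-analytic convex cone of $X$ is the infinity cone to an $F_\sigma$ convex set.*

### 3.1. Long Riesz sequences: basic facts

Let $(A_\xi)_{\xi<\tau}$ be finite-dimensional subsets of $X$. By recursion on $\xi<\tau$, choose vectors $d_\xi$ such that
$$\|d_\xi\|=1,\qquad\operatorname{dist}(d_\xi,X_\xi)\ge\tfrac12,\qquad X_\xi=\overline{\operatorname{span}}\Big(\bigcup_{\eta\le\xi}A_\eta\cup\{d_\eta:\eta<\xi\}\Big).\tag{5}$$
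Riesz's lemma allows this because $X_\xi\neq X$. Indeed, $X_\xi$ is finite-dimensional if $\tau=\aleph_0$, and has density less than $\tau$ otherwise.

For a strictly increasing sequence $c\in\tau^{\mathbb N}$, set
$$\sigma(c)=\sum_{k\in\mathbb N}\frac{d_{c(k)}}{k!},\qquad\text{and put}\qquad\varepsilon_k=\frac2{(k+1)!}.$$
Note that $\sum_{p>k}1/p!\le\varepsilon_k$ and that $k!\,\varepsilon_k\to0$.

**Lemma 3.6.** *i) If $c(k)<\xi<\tau$, then $\operatorname{dist}(\sigma(c),X_\xi)\le\varepsilon_k$.*

*ii) Let $c_1,\dots,c_m$ be strictly increasing sequences such that $c_1(k),\dots,c_m(k)$ are distinct, with maximum $\xi$. Then, for all real $\lambda_1,\dots,\lambda_m$,*
$$\operatorname{dist}\Big(\sum_i\lambda_i\sigma(c_i),X_\xi\Big)\ge\frac{\min_i|\lambda_i|}{2\,k!}-\varepsilon_k\sum_i|\lambda_i|.\tag{6}$$

**Proof of Lemma 3.6.** Truncate each series after its $k$-th term, with an error of at most $\varepsilon_k$. In *i)*, the remaining terms lie in $X_\xi$. In *ii)*, the vector $d_\xi$ remains exactly once, with a coefficient $\lambda_i/k!$, and all the other remaining terms lie in $X_\xi$. Now use (5). □

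**Lemma 3.7.** *One has $\dim X=|X|=\tau^{\aleph_0}$. If $\tau<\dim X$, then $X$ has a linear subspace of dimension $\tau^+$ which is not $\tau$-analytic.*

**Proof of Lemma 3.7.** The first statement is classical, and it also follows from the construction needed for the second.

Apply (5) with $A_\xi=\{0\}$. Partition $\tau$ into sets $P_s$ of cardinality $\tau$, indexed by the non-empty finite sequences $s$ in $\tau$. By induction on the length of $s$, choose $\pi(s)\in P_s$ larger than the values of $\pi$ at the proper initial segments of $s$. Define
$$e:\tau^{\mathbb N}\to X,\qquad e(a)=\sigma\big((\pi(a|k))_{k\in\mathbb N}\big).$$
This mapping is continuous for the product of the discrete topologies. Relation (6), with $k$ large, shows that the family $(e(a))_a$ is linearly independent. Hence $\tau^{\aleph_0}\le\dim X\le|X|\le\tau^{\aleph_0}$.

The space $\tau^{\mathbb N}$ is completely metrizable, has density $\tau$, and is homeomorphic to its square. If $\tau<\tau^{\aleph_0}$, Lemma 2.4 thus provides a set $R\subset\tau^{\mathbb N}$ of cardinality $\tau^+$ which is not $\tau$-analytic. Put $L=\operatorname{span}e(R)$. Independence gives $\dim L=\tau^+$ and $e^{-1}(L)=R$. By Proposition 2.3, $L$ is not $\tau$-analytic. □

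### 3.2. The proof of Theorem 3.4

Assume that $J\subset\tau$, and apply (5) with $A_\xi=\{0\}$ for $\xi\notin J$. Take $e_j=d_j$ and $\operatorname{lev}(j)=j$. Since $W_j\subset X_j$, Proposition 3.3 shows that $(d_j+A_j)_{j\in J}$ is of finite type.

Its convex hull is the union, over $m,N\in\mathbb N$, of the sets $C_{m,N}$ of all the points
$$\sum_{i=1}^m\lambda_i(d_{j_i}+y_i),\qquad j_i\in J\text{ distinct},\quad y_i\in A_{j_i}\cap NB,\quad\lambda_i\ge\tfrac1N,\quad\sum_i\lambda_i=1.$$
We prove that $C_{m,N}$ is closed. Let $z^n\in C_{m,N}$ converge to $z$, and denote the data of $z^n$ by $j_i^n,y_i^n,\lambda^n_i$. Passing to a subsequence, we may assume that the coefficients converge and that each sequence $(j^n_i)_n$ is constant or one-to-one. In the constant case we may also assume, by compactness, that $(y_i^n)_n$ converges.

Let $U$ be the set of those $i$ for which $(j_i^n)_n$ is one-to-one, and suppose that $U\ne\emptyset$. The part $w^n$ of the sum $z^n$ indexed by $U$ converges, because the other part does. For any $n$ and all sufficiently large $n'$, the $2|U|$ indices $j^n_i,j_i^{n'}$ ($i\in U$) are distinct. If $\xi$ is the largest of them, then $w^n-w^{n'}\in\lambda d_\xi+X_\xi$ with $|\lambda|\ge1/N$. Thus $\|w^n-w^{n'}\|\ge1/(2N)$, a contradiction.

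Hence $U=\emptyset$, and $z\in C_{m,N}$. □

### 3.3. The proof of Theorem 3.5

The cone may have more than $\tau$ rays, so they cannot each receive a vector $d_\xi$. It may also span $X$, so the translations cannot be chosen in a complementary subspace. We sort the rays by the speed at which the spaces $X_\xi$ approximate them, and we translate each ray by a vector $\sigma(c)$ which is approximated more slowly at infinitely many scales.

The hypothesis on $\tau$ is used only in the next lemma.

**Lemma 3.8.** *Under the hypothesis of Theorem 3.5, there are an uncountable cardinal $\mu\le\tau$ and sequences $h_\alpha\in\tau^{\mathbb N}$, $\alpha<\mu$, such that:*

*i) every $a\in\tau^{\mathbb N}$ satisfies $a\le h_\alpha$ for some $\alpha$;*

*ii) for every $\mathcal U\subset\tau^{\mathbb N}$ with $|\mathcal U|<\mu$, there is $g\in\tau^{\mathbb N}$ such that each $u\in\mathcal U$ satisfies $u(k)\le g(k)$ for infinitely many $k$.*

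**Proof of Lemma 3.8.** If $\tau$ has uncountable cofinality, let $\mu$ be this cofinality, and take constant sequences $h_\alpha$ whose values are cofinal in $\tau$. Both statements hold because any set of fewer than $\mu$ ordinals below $\tau$ is bounded in $\tau$.

Otherwise, let $\mu=\mathfrak d$, and fix an increasing sequence $(\tau_n)$ cofinal in $\tau$. Take an eventually dominating family $(b_\alpha)_{\alpha<\mathfrak d}$ which is stable under finite modifications. The sequences $h_\alpha(k)=\tau_{b_\alpha(k)}$ satisfy *i)*. For $u\in\mathcal U$, choose $r_u\in\mathbb N^{\mathbb N}$ with $u(k)\le\tau_{r_u(k)}$ for all $k$. Some $r\in\mathbb N^{\mathbb N}$ is eventually dominated by no $r_u$, and $g(k)=\tau_{r(k)}$ satisfies *ii)*. □

*Parametrizing the cone.* Write the given cone as $V=f(M)$, where $f$ is continuous and $(M,\rho)$ is complete, of density at most $\tau$. Adding $\|f(q)-f(q')\|$ to $\rho(q,q')$ preserves the topology and completeness, so we may assume that $f$ is $1$-Lipschitz. Let $(q_\xi)_{\xi<\tau}$ be dense in $M$, and set
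$$T=\Big\{a\in\tau^{\mathbb N}:\rho(q_{a(k)},q_{a(k+1)})\le\frac1{(k+1)!}\ \ \forall k\Big\},\qquad v(a)=f\big(\lim_kq_{a(k)}\big).$$
Then $v(T)=V$, and
$$\|v(a)-f(q_{a(k)})\|\le\varepsilon_k\qquad(a\in T,\ k\in\mathbb N).\tag{7}$$
Apply (5) with $A_\xi=\{f(q_\xi)\}$. Relation (7) gives
$$\operatorname{dist}(v(a),X_\xi)\le\varepsilon_k\qquad\text{whenever }a(k)\le\xi.\tag{8}$$
Our index set is
$$J=\{(\alpha,a):\alpha<\mu,\ a\in T,\ a\le h_\alpha\}.$$
For $j=(\alpha,a)$, put $\operatorname{lev}(j)=\alpha$ and $v_j=v(a)$. By Lemma 3.8 *i)*, $V=\{v_j:j\in J\}$.

*Choosing the translations.* Partition $\tau$ into sets $P_{\alpha,k}$ ($\alpha<\mu$, $k\in\mathbb N$) of cardinality $\tau$. By recursion on $\alpha<\mu$, we define sequences $g_\alpha,u_\alpha\in\tau^{\mathbb N}$ and mappings $\pi_{\alpha,k}$.

There are fewer than $\mu$ finite maxima of the sequences $u_\beta$, $\beta<\alpha$. Apply Lemma 3.8 *ii)* to them, and let $g_\alpha$ be the maximum of $h_\alpha$ and the resulting sequence. Then, for every finite $F\subset\alpha$,
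$$\{k\in\mathbb N:\ u_\beta(k)\le g_\alpha(k)\ \ \forall\beta\in F\}\quad\text{is infinite}.\tag{9}$$
Now proceed by induction on $k$, with the convention $u_\alpha(0)=0$. The set $S_{\alpha,k}=\{s\in\tau^k:s\le h_\alpha|k\}$ has cardinality less than $\tau$, while
$$\{\xi\in P_{\alpha,k}:\xi\ge\max(g_\alpha(k),u_\alpha(k-1))\}$$
has order type $\tau$. Let $\pi_{\alpha,k}$ be a one-to-one mapping of $S_{\alpha,k}$ into a proper initial segment of this set, and choose $u_\alpha(k)<\tau$ larger than all its values.

For $j=(\alpha,a)\in J$, define $c_j(k)=\pi_{\alpha,k}(a|k)$. By construction,
$$a(k)\le g_\alpha(k)\le c_j(k)<u_\alpha(k)\le c_j(k+1),\tag{10}$$
and, for $j'=(\alpha',a')$,
$$c_j(k)=c_{j'}(k)\iff\alpha=\alpha'\ \text{ and }\ a|k=a'|k.\tag{11}$$
In particular, if $c_j$ and $c_{j'}$ differ at $k$, they differ at all larger integers, and for $j\ne j'$ they do differ somewhere. We set
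$$e_j=\sigma(c_j),\qquad C=\operatorname{co}\Big(\bigcup_{j\in J}(e_j+\mathbb R_+v_j)\Big).$$

**Lemma 3.9.** *The family $(e_j+\mathbb R_+v_j)_{j\in J}$ is of finite type.*

**Proof of Lemma 3.9.** We check the hypothesis of Proposition 3.3. Suppose that
$$\sum_{i=1}^m\lambda_ie_{j_i}=w\in W_\alpha,$$
where $m\geq1$, the $j_i$ are distinct indices of level $\alpha$, and all $\lambda_i\ne0$. Write $w$ as a finite linear combination of vectors $v_j$ of level at most $\alpha$ and vectors $e_j$ of level less than $\alpha$. Let $\Lambda$ be the sum of the absolute values of the coefficients, and let $F$ be the set of the levels less than $\alpha$ which occur.

Take $k$ in the set (9), so large that the ordinals $c_{j_i}(k)$ are distinct, and let $\xi$ be their maximum. By (10), $\xi\ge g_\alpha(k)$. Consider an index $j=(\beta,a)$ occurring in $w$. If $\beta=\alpha$, then $a(k)\le g_\alpha(k)\le\xi$. If $\beta\in F$, then
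$$a(k)\le c_j(k)<u_\beta(k)\le g_\alpha(k)\le\xi.$$
By (8) and Lemma 3.6 *i)*, every vector occurring in $w$ is within $\varepsilon_k$ of $X_\xi$. Together with (6), this gives
$$\frac{\min_i|\lambda_i|}{2\,k!}\le\varepsilon_k\Big(\Lambda+\sum_i|\lambda_i|\Big)$$
for infinitely many $k$. This contradicts $k!\,\varepsilon_k\to0$. □

**Lemma 3.10.** *The set $C$ is $F_\sigma$.*

**Proof of Lemma 3.10.** For $m,N\in\mathbb N$, let $C_{m,N}$ consist of the points
$$\sum_{i=1}^m(\lambda_ie_{j_i}+t_iv_{j_i}),\qquad\lambda_i\ge\tfrac1N,\quad\sum_i\lambda_i=1,\quad0\le t_i\le N,$$
for which $c_{j_1}(N),\dots,c_{j_m}(N)$ are distinct. By (11), $C$ is the union of these sets. We prove that each of them is closed.

Let $z^n\in C_{m,N}$ converge to $z$, with data $j_i^n,\lambda_i^n,t_i^n$. By a diagonal extraction, we may assume that the coefficients converge and that, for each $i$ and $k$, the sequence
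$$n\mapsto c_{j_i^n}(k)\tag{12}$$
is eventually constant or eventually one-to-one. Call $i$ *stable* if (12) is eventually constant for every $k$.

Let $i$ be stable, and write $j_i^n=(\alpha^n,a^n)$. By (11), $\alpha^n$ is eventually equal to some $\alpha$, and there is $a$ such that, for each $k$, $a^n|k=a|k$ for large $n$. Hence $a\in T$ and $a\le h_\alpha$, so $j_i=(\alpha,a)\in J$. For each $k$ and all large $n$, relation (7) and the definition of $\sigma$ give
$$\|v_{j_i^n}-v_{j_i}\|\le2\varepsilon_k,\qquad\|e_{j_i^n}-e_{j_i}\|\le2\varepsilon_k.$$
Thus the $i$-th term of $z^n$ converges. Moreover, $c_{j_i^n}(N)=c_{j_i}(N)$ for large $n$. If all $i$ are stable, it follows that $z\in C_{m,N}$.

Suppose that the set $U$ of the unstable $i$ is non-empty. The part $w^n$ of $z^n$ indexed by $U$ converges. By (11), if (12) is eventually one-to-one for some $k$, it is so for all larger $k$. We can therefore fix $k\ge N$ such that (12) is eventually one-to-one for every $i\in U$, and such that
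$$\delta=\frac1{2N\,k!}-2(1+mN)\varepsilon_k>0.$$
For any $n$ and all sufficiently large $n'$, the $2|U|$ ordinals $c_{j_i^n}(k)$, $c_{j_i^{n'}}(k)$ ($i\in U$) are distinct. Let $\xi$ be their maximum. By (8) and (10), the terms of $w^n-w^{n'}$ involving the vectors $v_j$ have a sum within $2mN\varepsilon_k$ of $X_\xi$. Applying (6) to the other terms, we obtain
$$\|w^n-w^{n'}\|\ge\operatorname{dist}(w^n-w^{n'},X_\xi)\ge\delta.$$
This contradicts the convergence of $(w^n)$. □

Lemmas 3.2 and 3.9 give $\mathcal I(C)=V$. With Lemma 3.10, this proves Theorem 3.5. □

## 4. Finite-dimensional cones

We now prove the converses of statements *ii)* and *iii)* of Proposition 2.5.

**Proposition 4.1.** *Let $V$ be a finite-dimensional convex cone of $X$.*

*i) If $V$ is $F_\sigma$, then $V=\mathcal I(C)$, where $C$ is the union of an ascending sequence of compact convex sets.*

*ii) If $V$ is analytic, then $V=\mathcal I(C)$, where $C$ is the intersection of a descending sequence of such unions.*

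**Proof of Proposition 4.1.** Put $E=\operatorname{span}V$ and $L=V\cap(-V)$. Let $E'$ be a complement of $L$ in $E$, let $\Sigma$ be the unit sphere of $E'$, and put $S=V\cap\Sigma$. If $S=\emptyset$, then $V=L$ and we take $C=L$. Assume that $S\ne\emptyset$, so that $V=L+\mathbb R_+S$. For non-empty $K\subset\Sigma$, write
$$V(K)=L+\mathbb R_+\operatorname{co}(K).$$

**Lemma 4.2.** *Let $(K_n)$ be a descending sequence of non-empty compact subsets of $\Sigma$ whose intersection $K$ lies in $S$. Then $\bigcap_n\overline{V(K_n)}=V(K)$. In particular, $V(K)$ is closed for every non-empty compact $K\subset S$.*

**Proof of Lemma 4.2.** The cone $V\cap E'$ contains no line, so $0\notin\operatorname{co}(K)$. Some linear form on $E'$ is therefore larger than $1$ on $K$, and hence on $K_n$ for large $n$.

Let $w\in E'\cap\bigcap_n\overline{V(K_n)}$. By Carathéodory's theorem, $w=\lim_n\sum_{i=1}^{\dim E'}t_{n,i}x_{n,i}$ with $t_{n,i}\ge0$ and $x_{n,i}\in K_n$. Applying the linear form shows that the $t_{n,i}$ are bounded. Passing to convergent subsequences, we get $w\in V(K)$. All the sets involved are invariant under translation by $L$, and the reverse inclusion is clear. □

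We return to the proposition.

*i)* Write $S$ as an ascending union of non-empty compact sets $K_n$, and take vectors $z_n$ which are linearly independent modulo $E$. By Proposition 3.3, applied with a single level, the family $(z_n+V(K_n))_n$ is of finite type. By Lemmas 3.2 and 4.2, its convex hull $C$ satisfies $\mathcal I(C)=V$. It is the ascending union of the compact convex sets
$$\operatorname{co}\Big(\bigcup_{i\le n}\big(z_i+(V(K_i)\cap nB)\big)\Big).$$

*ii)* Write $S=f(\mathbb N^{\mathbb N})$ with $f$ continuous (see [6, Section 14]). For $s\in\mathbb N^n$ and $b\in\mathbb N^{\mathbb N}$, define the compact sets
$$K_s=\overline{f(\{a:a|n\le s\})}\subset\Sigma,\qquad K_b=f(\{a:a\le b\})\subset S.$$
Any sequence $(a^n)$ with $a^n|n\le b|n$ has a subsequence converging to some $a\le b$. Hence $\bigcap_nK_{b|n}=K_b$, and Lemma 4.2 gives
$$\bigcap_nV(K_{b|n})=V(K_b).\tag{13}$$

Let $Z$ be a closed complement of $E$ in $X$, and take a normalized basic sequence $(z_{i,p})$ in $Z$, indexed by $\mathbb N\times\mathbb N$. For $y\in[0,1]^{\mathbb N\times\mathbb N}$, put
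$$\varphi(y)=\sum_{i,p}2^{-i-p}y_{i,p}z_{i,p},\qquad b_y(i)=\sup\big(\{1\}\cup\{p:y_{i,p}>0\}\big)\in\mathbb N\cup\{\infty\}.$$
The mapping $\varphi$ is affine, continuous and one-to-one. Define
$$C_n=\{w+\varphi(y):\ b_y|n\in\mathbb N^n,\ w\in V(K_{b_y|n})\}.$$
These sets descend. They are convex, because $K_s$ increases with $s$ and
$$b_{\lambda y+(1-\lambda)y'}=\max(b_y,b_{y'})\qquad(0<\lambda<1).$$

Let $H_n$ be the convex subset of $C_n$ on which $y_{i,p}=0$ for $i>n$, and let $Q_n$ be the compact convex set $\varphi(\{y:y_{i,p}=0\text{ for }i\le n\})$. Then $C_n=H_n+Q_n$. For each $s\in\mathbb N^n$, the part of $H_n$ on which $b_y|n=s$ is finite-dimensional and $\sigma$-compact. So $H_n$ is the union of a sequence of finite-dimensional compact sets. Taking the convex hulls of their finite unions and adding $Q_n$, we write $C_n$ as an ascending union of compact convex sets.

Since $w$ and $y$ are determined by $w+\varphi(y)$, relation (13) shows that
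$$C=\bigcap_nC_n=\{w+\varphi(y):\ b_y\in\mathbb N^{\mathbb N},\ w\in V(K_{b_y})\}.$$
The range of $\varphi$ is bounded, so $y$ is constant along any half-line in $C$. The direction of the half-line then belongs to the closed cone $V(K_{b_y})\subset V$. Conversely, every $v\in V$ belongs to some $V(K_b)$, and every $b\in\mathbb N^{\mathbb N}$ equals some $b_y$. Hence $\mathcal I(C)=V$. □

## 5. The main results

We can now answer problem (Q).

**Theorem 5.1.** *For an infinite-dimensional real Banach space $X$, the following statements are equivalent:*

*i) every convex cone of $X$ is the infinity cone to an $F_\sigma$ convex set;*

*ii) every linear subspace of $X$ is the infinity cone to a Borel convex set;*

*iii) every family of at most $\dim X$ non-empty closed finite-dimensional convex sets can be translated into a family of finite type with Borel convex hull;*

*iv) the density character of $X$ equals its Hamel dimension.*

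**Proof of Theorem 5.1.** By Lemma 3.7, a convex cone has at most $\dim X$ rays. Under *iv)*, Theorem 3.4 gives *iii)*. Applied to the rays of a cone and combined with Lemma 3.2, it also gives *i)*.

Clearly *i)* implies *ii)*. So does *iii)*, by Lemma 3.2 applied to the rays of a subspace.

Finally, if *iv)* fails, then $\tau<\dim X$, and Lemma 3.7 provides a subspace $L$ which is not $\tau$-analytic. By Proposition 2.3, *ii)* fails. □

When $\tau<\dim X$, the same subspace shows that the bound in Theorem 3.4 is exact. Indeed, by Lemma 3.2, the $\tau^+$ lines spanned by the vectors of a basis of $L$ cannot be translated into a family of finite type with Borel convex hull. Note also that, for $X=\ell_2(\omega_1)$, the four statements are equivalent to the Continuum Hypothesis.

**Theorem 5.2.** *Let $X$ be a real Banach space whose density character $\tau$ has uncountable cofinality or satisfies $\tau\ge\mathfrak d$. For a convex cone $V\subset X$, the following statements are equivalent:*

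*i) $V$ is the infinity cone to an $F_\sigma$ convex set;*

*ii) $V$ is the infinity cone to a Borel convex set;*

*iii) $V$ is $\tau$-analytic.*

**Proof of Theorem 5.2.** It is clear that *i)* implies *ii)*. Proposition 2.3 shows that *ii)* implies *iii)*, and Theorem 3.5 shows that *iii)* implies *i)*. □

For example, every Borel convex cone of $\ell_2(\omega_1)$ is the infinity cone to an $F_\sigma$ convex set, whatever the size of the continuum.

**Theorem 5.3.** *Let $V$ be a finite-dimensional convex cone in an infinite-dimensional real Banach space. Then $V$ is the infinity cone*

*i) to a $G_\delta$ convex set if and only if it is closed;*

*ii) to the union of an ascending sequence of closed convex sets if and only if it is $F_\sigma$;*

*iii) to a convexly generated set if and only if it is analytic.*

**Proof of Theorem 5.3.** Necessity is Proposition 2.5 with $E=\operatorname{span}V$. For sufficiency, take $C=V$ in *i)*, and use Proposition 4.1 in *ii)* and *iii)*. □

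To conclude, let $D$ be the union of the open unit disc of $\mathbb R^2$ and a non-analytic subset of the unit circle. The set $D$ is convex, and $\mathbb R_+(D\times\{1\})$ is a non-analytic convex cone of $\mathbb R^3$. By Theorem 5.3, a copy of this cone in $X$ is the infinity cone to no $G_\delta$ convex set and to no convexly generated set. Neither class can therefore replace $F_\sigma$ in Theorem 5.1, in any space $X$.
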